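# A Converse to the C-Bound: What the Joint Errors of Noisy Voters Can Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best risk that any rule for combining binary voters can guarantee from their individual risks and the covariances of their errors, when the votes carry some independent noise. Suppose that each risk is within $\gamma/2$ of $1/2$, and that each vote is independently replaced by a fair coin with probability $\eta$. The voters may otherwise be arbitrarily dependent. We show that the minimax risk is at most half of the smallest C-bound, and that the two agree asymptotically as $\gamma/\eta\to0$. For all $\gamma$ and $\eta$, they differ by a factor $O(1+\gamma/\eta)$, and this order is optimal. Neither statement depends on the number of voters. Moreover, for such voters, the joint errors of triples improve the guarantee by at most a factor polynomial in $1/\eta$. In contrast, it is NP-hard to distinguish a minimax risk near $0$ from one near $1/2$ if the noise is removed, or if the joint errors of quadruples are given.

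## 1 Introduction

The C-bound of Lacasse, Laviolette, Marchand, Germain and Usunier [1] controls the risk of a weighted majority vote through the mean and the variance of its margin. It shows that poor voters form an accurate majority when their errors are, on average, weakly correlated. It has led to learning algorithms [2] and to other second-order bounds [3, 4]. Related sufficient conditions appear in jury theory [5] and for random forests [6], and many measures of pairwise "diversity" have been proposed with the same aim [7].

The C-bound is known to be tight when only two moments of one margin are available [1, 2]. But $n$ voters have $n(n+1)/2$ risks and covariances, and the fact that votes are binary constrains their joint distribution much further. Moreover, a learner need not combine them by a majority vote. The known tightness therefore leaves open what pairwise information can guarantee.

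In this paper, we answer this question for voters whose votes carry some independent noise. For weak voters, noise that is large compared with their edge over random guessing makes half of the best C-bound the asymptotically exact minimax risk over *all* rules (Section 3). At any fixed noise level, triples of voters add only a constant factor, and a convex program gives the worst-case risk of each individual majority vote up to such a factor (Section 4). Without noise, or with quadruples, the problem is NP-hard to approximate (Section 5).

The closest earlier work concerns minimax classification from moments. Lanckriet et al. [8] treat real-valued features, for which the adversary is not confined to the cube. For discrete features, Eban et al. [9] obtain a tractable method when the known pairs form a tree. Razaviyayn et al. [10] show that a randomized least-squares classifier is within a factor two of minimax under a separability condition. As explained in Section 3, that condition excludes accurate votes of weak voters. Balsubramani and Freund [11] solve a different game, in which all the votes on the test examples are known. Exact moment problems are known to be NP-hard [12, 13].

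## 2 Basic Definitions

An *ensemble* is a joint distribution of a label $y\in\{-1,+1\}$ and a vector of votes $h\in\{-1,+1\}^n$. Let $X_i\stackrel{\rm def}{=}y\,h_i$, so that voter $i$ errs when $X_i=-1$. When we specify an ensemble by the law of $X$ alone, $y$ is an independent fair sign and $h=yX$.

The *table of order $k$* is the list of the moments $\mathbf E\prod_{i\in I}X_i$ with $|I|\le k$. Equivalently, it gives the probability that all the voters of $I$ err, for each such $I$. The table of order two amounts to

$$\mu\stackrel{\rm def}{=}\mathbf EX,\qquad \Gamma\stackrel{\rm def}{=}\mathbf{Cov}(X),\qquad \Sigma\stackrel{\rm def}{=}\mathbf EXX^\top=\Gamma+\mu\mu^\top .$$

Here $\mu_i=1-2R(h_i)$ is the *edge* of voter $i$, and $\Gamma_{ij}$ is four times the covariance of the errors of voters $i$ and $j$. Throughout, $\|\cdot\|$ is the supremum norm.

A *rule* is any map, possibly randomized, from $\{-1,+1\}^n$ to $\{-1,+1\}$. For a given ensemble, the *minimax risk of order $k$* is

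$$V_k\stackrel{\rm def}{=}\inf_{\text{rules }f}\ \sup\ \Pr\big(f(h)\ne y\big),$$

where the supremum is over all ensembles with the same table of order $k$. Thus no valid risk bound computed from that table, for any rule, can be smaller than $V_k$. Clearly $V_k$ is nonincreasing in $k$.

The *majority vote* with weights $w\in\mathbb R^n$ is $B_w=\operatorname{sgn}(w\cdot h)$. We allow negative weights, which corresponds to a posterior over the voters and their complements. Let $\overline R_k(w)$ be the largest risk of $B_w$ over the ensembles with the given table of order $k$.

**Theorem 1** *(C-bound [1]) If $w\cdot\mu>0$, then*
$$R(B_w)\le C_w\stackrel{\rm def}{=}\frac{\mathbf{Var}(w\cdot X)}{\mathbf E(w\cdot X)^2}.$$

Since $C_w=\min_c\mathbf E(1-c\,w\cdot X)^2$, minimizing the C-bound is a least-squares problem (see [2]). We put

$$C^*\stackrel{\rm def}{=}\min_w\mathbf E(1-w\cdot X)^2 .$$

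When $\Gamma$ is invertible, the minimum is attained at $w^*=\Sigma^{-1}\mu$, and the Sherman–Morrison formula gives

$$C^*=\frac1{1+\Delta(0)},\qquad\text{where}\quad \Delta(m)\stackrel{\rm def}{=}(m-\mu)^\top\Gamma^{-1}(m-\mu).\tag{1}$$

For $m\in[-1,1]^n$, let $\Pi_m$ be the law of $n$ independent signs with means $m_1,\dots,m_n$.

**Definition 2** Let $0<\eta\le1$. An ensemble is *$\eta$-noisy* if there is a random vector $U$ with $\|U\|\le1-\eta$ such that, given $U$, the vector $X$ has law $\Pi_U$.

Any ensemble becomes $\eta$-noisy when each vote is independently replaced by a fair coin with probability $\eta$. For an $\eta$-noisy ensemble,

$$\Gamma=\mathbf{Cov}(U)+D,\qquad D\stackrel{\rm def}{=}\operatorname{diag}(1-\mathbf EU_i^2)\succeq\eta I,\tag{2}$$

so $\Gamma$ is invertible. Our results depend only on tables. They therefore also apply to deterministic voters whose table is that of an $\eta$-noisy ensemble. The supremum in $V_k$ is not restricted to noisy ensembles.

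## 3 A Lower Bound for Every Rule that Matches the C-Bound

**Theorem 3** *Consider any $\eta$-noisy ensemble with $\|\mu\|\le\gamma$, where $0<\gamma\le1$. Then*

$$\frac1{384}\min\Big(1,\frac\eta\gamma\Big)\,C^*\ \le\ V_2\ \le\ \frac{C^*}2.\tag{3}$$

*Moreover, if $3\gamma<\eta$, then*

$$V_2\ \ge\ \Big(1-\sqrt{3\gamma/\eta}\Big)^2\,\frac{C^*}2.\tag{4}$$

*The upper bound is guaranteed by the rule $\operatorname{sgn}(w^*\cdot h+\tau)$, with $\tau$ uniform on $[-\frac12,\frac12]$.*

The upper bound is elementary and needs no noise. Given $L=w\cdot X$, the rule $\operatorname{sgn}(w\cdot h+\tau)$ errs with probability at most

$$(\tfrac12-L)_+\le\tfrac12(1-L)^2 .\tag{5}$$

Taking $w=w^*$ gives $V_2\le C^*/2$. Halving a moment bound by smoothing is a known device [14].

For the lower bounds, we must build an ensemble that matches every entry of the table and whose votes are often uninformative. We say that a random vector has *symmetric weight $s$* if its law is a mixture in which a law invariant under $z\mapsto-z$ has weight at least $s$.

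**Lemma 4** *Let $Z\in[-1,1]^n$ have symmetric weight $s$. If $\mathbf EZ=\mu$ and $\mathbf EZ_iZ_j=\Sigma_{ij}$ for all $i\ne j$, then $V_2\ge s/2$.*

*Proof.* Given $Z$, draw $X'$ from $\Pi_Z$. Then $X'$ has the given table of order two, and it has symmetric weight $s$. On the symmetric component, the votes $yX'$ are independent of $y$, so every rule errs there with probability $1/2$. ∎

It is easy to match two moments by a linear transformation, but the result may leave the cube. The next lemma, a change of density of a standard kind, brings it back. It only requires the norm to be bounded in mean square, which is why $n$ does not appear in Theorem 3.

**Lemma 5** *Let $Y$ be a random vector and $\lambda\in[0,1]$. Put $\beta=\max(\|Y\|,\lambda)$ and $r=(\mathbf E\beta^2)^{1/2}$. If $r\le1$, there is a random vector $Z$ of symmetric weight $1-\lambda$ such that*
$$\|Z\|\le r,\qquad\mathbf EZ=\lambda\,\mathbf EY,\qquad\mathbf EZZ^\top=\mathbf EYY^\top .$$

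*Proof.* If $r=0$, take $Z=0$. Otherwise, draw $Y$ from its law reweighted by the density $\beta^2/r^2$. With probability $\lambda r/\beta\le1$, put $\epsilon=1$, and otherwise let $\epsilon$ be a fair sign. Let $Z=\epsilon\,rY/\beta$, so that $\|Z\|\le r$. With expectations on the right taken under the original law,

$$\mathbf EZ=\mathbf E\Big[\frac{\beta^2}{r^2}\cdot\frac{\lambda r}\beta\cdot\frac{rY}\beta\Big]=\lambda\,\mathbf EY,\qquad \mathbf EZZ^\top=\mathbf E\Big[\frac{\beta^2}{r^2}\cdot\frac{r^2YY^\top}{\beta^2}\Big]=\mathbf EYY^\top .$$

The fair sign is used with probability $1-\lambda\,\mathbf E\beta/r\ge1-\lambda$. ∎

We can now prove the lower bounds. If $\mu=0$, multiplying $X$ by a fair sign shows that $V_2=1/2=C^*/2$. So assume $\mu\ne0$. For $0<\delta<1$, define the partly denoised vector

$$X^\delta\stackrel{\rm def}{=}(1-\delta)X+\delta U=U+(1-\delta)(X-U).$$

Its mean is $\mu$, and its covariance is $\Gamma_\delta=\mathbf{Cov}(U)+(1-\delta)^2D$. By (2), $\Gamma_\delta$ agrees with $\Gamma$ off the diagonal and $\Gamma_\delta\succeq(1-\delta)^2\Gamma$. Hence

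$$\|X^\delta\|\le1-\delta\eta,\qquad \Delta_\delta\stackrel{\rm def}{=}\mu^\top\Gamma_\delta^{-1}\mu\le\frac{\Delta(0)}{(1-\delta)^2}.\tag{6}$$

*Proof of (4).* We remove some variance in the direction of $\mu$ and spend it on switching the signal off. Let

$$\delta=\sqrt{3\gamma/\eta},\qquad s=(1-\delta)^2C^*,\qquad\sigma^2=\frac s{1-s}.$$

Then $1-s\ge\delta$ and $\sigma\le1/\delta$. By (1), $\sigma^2\le(1-\delta)^2/\Delta(0)$, so (6) gives $\sigma^2\le1/\Delta_\delta$. We can therefore choose $c\in[0,1/\Delta_\delta]$ with $2c-c^2\Delta_\delta=\sigma^2$. Put

$$\zeta=c\,\mu^\top\Gamma_\delta^{-1}(X^\delta-\mu),\qquad Y=X^\delta-\mu-\zeta\mu .$$

We have $\mathbf E[\zeta(X^\delta-\mu)]=c\mu$ and $\mathbf E\zeta^2=c^2\Delta_\delta\le\sigma^2$. Thus $Y$ is centered, with covariance $\Gamma_\delta-\sigma^2\mu\mu^\top$. Since $\delta\eta=3\gamma/\delta$,

$$(\mathbf E\|Y\|^2)^{1/2}\le1-\delta\eta+\gamma+\gamma\sigma\le1-\gamma/\delta .$$

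Lemma 5 with $\lambda=0$ gives a symmetric vector $\xi$ with the covariance of $Y$ and with $\|\xi\|\le1-\gamma/\delta$.

Independently of $\xi$, let $S=0$ with probability $s$, and $S=1/(1-s)$ otherwise. Then $\mathbf ES=1$, $\mathbf{Var}(S)=\sigma^2$ and $\|S\mu\|\le\gamma/\delta$. Hence $Z=S\mu+\xi$ lies in $[-1,1]^n$, and has mean $\mu$, covariance $\Gamma_\delta$ and symmetric weight $s$. Lemma 4 gives (4). ∎

*Proof of the lower bound in (3).* We now increase the mean without changing the second moments, and then restore it by random sign changes.

Take $\delta=1/2$ and $C=1/(1+\Delta_\delta)$. By (6), $C^*/4\le C<1$. In the space of square-integrable random variables, let $L$ be the orthogonal projection of the constant $1$ onto the span of $X^\delta_1,\dots,X^\delta_n$. As in (1), $\mathbf E(1-L)^2=C$, and so $\mathbf EL=\mathbf EL^2=1-C$. The variables

$$e=\frac L{\sqrt{1-C}},\qquad f=\frac{1-L}{\sqrt C}$$

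are orthonormal, with $\mathbf E[X_i^\delta e]=\mu_i/\sqrt{1-C}$ and $\mathbf E[X_i^\delta f]=0$.

Let $\alpha=\min(1,\eta/(12\gamma))$ and $\theta=\alpha\sqrt{C(1-C)}\le1/2$. Rotate the plane of $e$ and $f$ by the angle $\theta$, fixing its orthogonal complement. This isometry maps the coordinates of $X^\delta$ to those of

$$Y=X^\delta+\zeta\mu,\qquad\text{where}\quad\zeta=\frac{(\cos\theta-1)\,e+(\sin\theta)\,f}{\sqrt{1-C}}.$$

Thus $Y$ has the same second moments as $X^\delta$. Moreover, $\mathbf E\zeta^2\le\theta^2/(1-C)=\alpha^2C$, and

$$\mathbf E\zeta=\cos\theta-1+\sqrt{\frac C{1-C}}\,\sin\theta\ \ge\ -\frac{\alpha^2C}2+\frac{5\alpha C}6\ \ge\ \frac{\alpha C}3 .$$

Let $\lambda=1/(1+\mathbf E\zeta)$. Then $\lambda\,\mathbf EY=\mu$ and $1-\lambda\ge\alpha C/4$.

It remains to check the hypothesis of Lemma 5. Put $b=\max(\lambda,1-\eta/4)$. By (6),

$$\beta=\max(\|Y\|,\lambda)\le b+(\gamma|\zeta|-\eta/4)_+ .$$

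For $x\ge0$, we have $(x-\eta/4)_+\le\min(x,x^2/\eta)$. Therefore

$$\mathbf E\beta^2\le b+\frac{3\gamma^2\alpha^2C}\eta\le b+\frac{\gamma\alpha C}4\le b+\min\Big(\frac{\alpha C}4,\frac\eta4\Big)\le1 .$$

Lemmas 5 and 4 give $V_2\ge(1-\lambda)/2\ge\alpha C^*/32$, which implies (3). ∎

Theorem 3 has three immediate consequences.

First, the sufficient condition of [1] is also necessary, after reweighting. Along any sequence of noisy ensembles with $\eta/\gamma$ bounded away from zero, the pairwise tables guarantee a vanishing risk for some rule if and only if $C^*\to0$.

Second, consider voters, possibly deterministic, whose errors are pairwise uncorrelated and whose edges satisfy $\|\mu\|\le\gamma<1/4$. Their table is that of $\Pi_\mu$, which is $(1-\gamma)$-noisy. Hence

$$V_2=\frac{1-O(\sqrt\gamma)}{2\Big(1+\sum_i\dfrac{\mu_i^2}{1-\mu_i^2}\Big)} .$$

In particular, no rule improves on the rate $1/n$ obtained in [1] for such voters.

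Third, the theorem extends to partial information, such as bounds on some covariances or on their averages. Suppose we only know that the table lies in a compact convex set $\mathcal K$, all of whose members come from $\eta$-noisy ensembles with $\|\mu\|\le\gamma$. Then (3) and (4) hold for the minimax risk over $\mathcal K$, with $C^*$ replaced by

$$\min_w\max_{\mathcal K}\mathbf E(1-w\cdot X)^2=\max_{\mathcal K}C^* .$$

The equality is the minimax theorem, since the objective is convex in $w$ and affine in the table. The upper bound follows from (5). The lower bounds follow from Theorem 3 at a maximizing table.

For comparison, the separability condition of [10] asks the least-squares predictor to be a valid conditional mean on the whole cube. For label-symmetric ensembles, this means $\sum_i|w_i^*|\le1$, which forces $C^*=1-w^*\cdot\mu\ge1-\gamma$. Theorem 3 holds however small $C^*$ is.

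## 4 Third-Order Tables and the Risk of a Given Majority Vote

The authors of [1] suggest that higher moments could improve their bound. We show that, for noisy voters, even the full table of order three gains at most a factor polynomial in $1/\eta$. In this section, $c$ denotes positive absolute constants, and the constants implicit in $O(\cdot)$ are absolute.

We start from the inequality underlying the multivariate Chebyshev bound of Marshall and Olkin [15]. For any event $E$ of positive probability,

$$\Pr(E)\le\frac1{1+\Delta(m)},\qquad\text{where } m=\mathbf E[X\mid E].\tag{7}$$

Indeed, the variable $(m-\mu)^\top\Gamma^{-1}X$ has variance $\Delta(m)$, and its covariance with the indicator of $E$ is $\Pr(E)\Delta(m)$. The Cauchy–Schwarz inequality then gives (7). The next theorem is a converse on the cube.

**Theorem 6** *For any $\eta$-noisy ensemble and any $m\in[-1,1]^n$, there is a law on $\{-1,+1\}^n$ that has the same table of order three and contains $\Pi_m$ as a mixture component of weight*
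$$\frac{c\,\eta^5}{1+\Delta(m)}.$$

*Proof.* We may assume $\eta\le1/2$. Let $q$ be a multilinear polynomial of degree at most three that is nonnegative on $\{-1,+1\}^n$. Since $q(u)$ is the mean of $q$ under $\Pi_u$, it is nonnegative on $[-1,1]^n$. Put $v=\mathbf Eq(X)=\mathbf Eq(U)$. We will show that

$$q(m)\le O(\eta^{-5})\,(1+\Delta(m))\,v.\tag{8}$$

This suffices. For $s=c\eta^5/(1+\Delta(m))$, the functional $q\mapsto\mathbf Eq(X)-s\,q(m)$ is then nonnegative on all such $q$. By Farkas' lemma, on polynomials of degree at most three, it is integration against a nonnegative measure on $\{-1,+1\}^n$. That measure has mass $1-s$, and adding $s\Pi_m$ to it gives the required law.

To prove (8), write

$$q(\mu+d)=q(\mu)+A_1(d)+A(d)+A_3(d),$$

where the last three terms are homogeneous of degrees one, two and three. Let $a=\mathbf EA(U-\mu)$ and $a_3=\mathbf EA_3(U-\mu)$.

*Step 1: $q(\mu)$ and $|a|$ are $O(v/\eta^2)$.* Let $\|u\|,\|u'\|\le1-\eta$. The cubic

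$$p(t)=q\Big(\frac{u+u'}2+t\,\frac{u-u'}2\Big)$$

is nonnegative for $|t|\le1/(1-\eta)$. Its even part is $p(0)+(\bar q-p(0))t^2$, where $\bar q=(q(u)+q(u'))/2$. Evaluating this even part at $t=1/(1-\eta)$ gives

$$q\Big(\frac{u+u'}2\Big)\le\frac{\bar q}{1-(1-\eta)^2}\le\frac{\bar q}\eta .$$

Let $\overline U_j$ be the average of $j$ independent copies of $U$. Applying this inequality twice, we get $0\le\mathbf Eq(\overline U_j)\le v/\eta^2$ for $j=1,2,4$. On the other hand,

$$\mathbf Eq(\overline U_j)=q(\mu)+\frac aj+\frac{a_3}{j^2}.$$

Interpolating this quadratic in $1/j$ at the three values of $j$ proves the claim.

*Step 2: $A(m-\mu)\le O(v/\eta^4)\,\Delta(m)$.* If $\|d\|\le\eta$, both points $\mu\pm d$ lie in $[-1,1]^n$, so $q(\mu)+A(d)\ge0$. By homogeneity,

$$A(d)\ge-\kappa\|d\|^2\quad\text{for all }d,\qquad\text{where }\kappa=q(\mu)/\eta^2=O(v/\eta^4).$$

If $\|z\|,\|z'\|\le2$, the quadratic form $(t,t')\mapsto A(tz+t'z')+8\kappa(t^2+t'^2)$ is therefore nonnegative. The symmetric bilinear form of $A$ thus satisfies

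$$|A(z,z')|\le\sqrt{A(z)+8\kappa}\,\sqrt{A(z')+8\kappa}.$$

Now let $d=m-\mu$, $Y=X-\mu$ and $\zeta=d^\top\Gamma^{-1}Y$. Then $\|Y\|\le2$, $d=\mathbf E[\zeta Y]$ and $\mathbf E\zeta^2=\Delta(m)$. Since $A$ is multilinear, $\mathbf EA(Y)=a$. With an independent copy $(\zeta',Y')$, the Cauchy–Schwarz inequality gives

$$A(d)=\mathbf E\big[\zeta\zeta'A(Y,Y')\big]\le\Big(\mathbf E\big[|\zeta|\sqrt{A(Y)+8\kappa}\big]\Big)^2\le\Delta(m)\,(a+8\kappa).$$

*Step 3: extrapolation.* For $|t|\le\eta/2$, both points $\mu\pm td$ lie in $[-1,1]^n$. Hence

$$0\le q(\mu+td)\le q(\mu+td)+q(\mu-td)=2q(\mu)+2t^2A(d)\le O(v/\eta^2)\,(1+\Delta(m)).$$

By Lagrange interpolation, the value of a cubic at $t=1$ is at most $O(\eta^{-3})$ times its maximum modulus on $[-\eta/2,\eta/2]$. This proves (8). ∎

When $m$ is a vertex, (7) and Theorem 6 determine the largest possible probability of that pattern of errors, up to a factor $O(\eta^{-5})$. This is an instance of Boole's problem of bounding a probability from low-order intersections [16].

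We now apply Theorem 6 to a given majority vote. For $w\ne0$, define

$$C'_w\stackrel{\rm def}{=}\max\Big\{\frac1{1+\Delta(m)}\ :\ m\in[-1,1]^n,\ w\cdot m\le0\Big\}.$$

Computing $C'_w$ is a convex quadratic program. If $w\cdot\mu>0$, dropping the constraint $m\in[-1,1]^n$ gives exactly $C_w$. Since $m=0$ is feasible, we then have $C^*\le C'_w\le C_w$.

The improvement over $C_w$ can be unbounded. Suppose that $n-1$ independent voters of edge $1/2$ equally share the weight $9/10$, and an independent fair coin has weight $1/10$. Then $C_w$ stays bounded away from zero, whereas $C'_w=O(1/n)$.

**Theorem 7** *For any $\eta$-noisy ensemble and any $w\ne0$,*

$$c\,\eta^6\,C'_w\le\overline R_3(w)\le\overline R_2(w)\le C'_w,\qquad c\,\eta^5\,C^*\le V_3\le V_2\le C^*/2 .$$

*Proof.* The lower bound on $V_3$ is Theorem 6 with $m=0$, since $\Pi_0$ is symmetric. The bound $\overline R_2(w)\le C'_w$ is (7) applied to $E=\{w\cdot X\le0\}$.

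For the remaining bound, we use Feige's inequality [17]: if $Y_i$ are independent nonnegative variables with means at most $e_0$, where $e_0>0$, then

$$\Pr\Big(\sum_iY_i<\sum_i\mathbf EY_i+e_0\Big)\ge\frac1{13}.$$

Let $m$ attain $C'_w$. Under $\Pi_m$, the variables $Y_i=|w_i|+w_iX_i$ are nonnegative, with means $e_i=|w_i|+w_im_i$. Let $e_j$ be the largest of these means.

If $e_j=0$, then $w\cdot X<0$ almost surely under $\Pi_m$, and we put $m'=m$. Otherwise, obtain $m'$ from $m$ by setting $m'_j=-\operatorname{sgn}(w_j)$. Under $\Pi_{m'}$ we have $Y_j=0$. Feige's inequality for the other coordinates, with $e_0=e_j$, shows that $w\cdot X<w\cdot m\le0$ with probability at least $1/13$.

By (2), $\sqrt{\Delta(m')}\le\sqrt{\Delta(m)}+2/\sqrt\eta$, so $1+\Delta(m')\le9(1+\Delta(m))/\eta$. Theorem 6 at $m'$ completes the proof. ∎

A weighted vote, now with a bias term, remains near-optimal when the tables are known separately for each class.

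**Corollary 8** *Suppose we know the class probabilities $\pi_{+1},\pi_{-1}>0$ and, for each label $y$, the conditional moments of $h$ up to order two or three. Suppose that each conditional law of $h$ is $\eta$-noisy, and define $\Delta_y$ from its mean and covariance as in (1). Let*

$$C^\circ=\max_{m\in[-1,1]^n}\ \min_y\ \frac{\pi_y}{1+\Delta_y(m)}.$$

*Then the minimax risk lies between $c\,\eta^5C^\circ$ and $2C^\circ$. The upper bound is guaranteed by a majority vote with a bias term.*

*Proof.* Apply Theorem 6 to both classes at a maximizing $m$. Each class then contains $\Pi_m$ with joint probability at least $c\eta^5C^\circ$, which gives the lower bound.

The two sets $E_y=\{m\in[-1,1]^n:\pi_y/(1+\Delta_y(m))>C^\circ\}$ are convex and disjoint. By Kakutani's separation lemma, they extend to complementary convex sets $H_y\supseteq E_y$. Predict $y$ when $h\in H_y$. Given the label $y$ and an error, the mean of $h$ lies in $H_{-y}\cap[-1,1]^n$, hence outside $E_y$. By (7), each class contributes at most $C^\circ$ to the risk. Finally, the two sets of vertices have disjoint convex hulls, so the rule is an affine threshold function. ∎

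## 5 Inapproachability Results

We now show that the dependence on $\eta/\gamma$ in Theorem 3 is optimal, and that neither the noise nor the restriction to order three can be removed.

Both constructions use the same gadget, described through the coordinates of $X$. The first coordinate is a fair sign $x_0$. A *block of count $a$* consists of $T$ coordinates, of which a uniformly random subset of size $a$ equal $x_0$ and the others equal $-x_0$. The counts are independent of $x_0$, and the subsets are chosen independently given the counts.

One block, $t_1,\dots,t_T$, has count $N$. It is accompanied by coordinates $v_1,\dots,v_T$, where $v_j=+1$ if $t_j=x_0$, and $v_j=x_0$ otherwise. Define a weight vector $w$ and a quadratic polynomial $q_0$ by

$$w\cdot x=\sum_{j=1}^T(2v_j+t_j-x_0),$$

$$q_0(x)=\sum_{j=1}^T\Big[I(x_0=+1,\,v_j=-1)+I(t_j=-1,\,v_j=-1)\Big].$$

The gadget always satisfies $q_0=0$. Conversely, take any sign vector $x$ with $q_0(x)=0$. The term $2v_j+t_j-x_0$ equals $2$ if $t_j=x_0$. It equals $0$ if $(x_0,t_j)=(+1,-1)$, and it is nonnegative if $(x_0,t_j)=(-1,+1)$. Hence

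$$q_0(x)=0\ \text{ and }\ t_j=x_0\text{ for some }j\quad\Longrightarrow\quad w\cdot x\ge2.\tag{9}$$

**Proposition 9** *For all $\gamma,\eta\in(0,1]$, there is an $\eta$-noisy ensemble with $\|\mu\|\le\gamma$, $C^*\ge1/10$ and $V_2\le30\,\eta/\gamma$.*

*Proof.* Let $T=\lceil2/\gamma\rceil$ and let $N$ be uniform on $\{1,2\}$. Add to the gadget a block $t'_1,\dots,t'_T$ of count $N-1$. Then replace each coordinate independently by a fair sign with probability $\eta$.

Given $N$, each $v_j$ has mean $(1-\eta)N/T\le\gamma$, and all other coordinates have mean zero. By Jensen's inequality, $C^*\ge\min_c\mathbf E(1-cN)^2=1/10$.

Consider the nonnegative, integer-valued quadratic

$$q=q_0+\Big(\sum_jt_j-\sum_jt'_j-2x_0\Big)^2 .$$

If $q(x)=0$, the first block has one more agreement with $x_0$ than the second, so (9) applies. Hence $\overline R_2(w)\le\mathbf Eq(X)$.

Before the noise, $q$ vanishes. After the noise, each indicator in $q_0$ has mean at most $\eta$, and the square has mean $(1-(1-\eta)^2)(2T+4)$. Thus $\mathbf Eq(X)\le\eta(6T+8)\le10\,T\eta\le30\,\eta/\gamma$. ∎

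At order four, the C-bound is no longer optimal. For $n$ independent voters of edge $1/2$, the fourth moment certifies a risk $O(n^{-2})$, while $C^*$ is of order $1/n$. The next theorem shows that no efficiently computable quantity can take its place, unless $\mathrm P=\mathrm{NP}$.

**Theorem 10** *Fix $k\ge4$ and a rational $\varepsilon\in(0,1/4)$. Given a table of order $k$ and an integer weight vector $w$, each of the following problems is NP-hard.*

1. *Under the promise that the table comes from an ensemble with $\|\mu\|\le\varepsilon$, distinguish $\overline R_2(w)=0$ from $V_k\ge1/2-\varepsilon$.*
2. *Under the promise that the table comes from a $(1-\varepsilon)$-noisy ensemble, distinguish $\overline R_4(w)\le\varepsilon$ from $V_k\ge1/2-\varepsilon$.*

*Proof of 1.* Take a 3-SAT formula on variables $z_1,\dots,z_\ell$. For each clause, let $g(z)$ be the sum of its three literals, written as $z_i$ or $1-z_i$. For $p=(z,N)\in\mathbb Z^{\ell+1}$, consider the affine forms

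$$N,\qquad z_i,\qquad1-z_i+N,\qquad g(z)-1+N,\tag{10}$$

over all variables and clauses. They are all nonnegative at $(z,0)$ exactly when $z$ is a satisfying assignment in $\{0,1\}^\ell$.

Let $K\ge1/\varepsilon$ be an integer chosen below, and let $T=8K$. Call $p$ *admissible* if all the forms (10) lie in $[0,T]$. The point $p_0=(0,1)$ is admissible, and so is every point of the grid

$$G=\{0,\dots,K\}^\ell\times\{4K,\dots,5K\}.$$

For admissible $p$, let $P_p$ be the law of the gadget with one block of count $a(p)$ for each form $a$, the block $t$ corresponding to the form $N$. Our ensemble is the mixture of the laws $P_p$ with

$$p\sim(1-\varepsilon)\,\delta_{p_0}+\varepsilon\,\mathrm{Unif}(G).$$

The $v_j$ have mean $\mathbf EN/T\le(1+5\varepsilon K)/(8K)\le\varepsilon$, and the other coordinates have mean zero.

In a block of count $a$, a prescribed pattern of $i$ agreements and $j-i$ disagreements on $j$ positions has probability $(a)_i(T-a)_{j-i}/(T)_j$, where $(a)_i$ is the falling factorial. Given $x_0$, each coordinate depends on at most one such position. Hence each entry of the table of order $k$ of $P_p$ is a polynomial of degree at most $k$ in $p$. In particular, the table of our ensemble can be computed in time polynomial in $K$ and the size of the formula.

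*Suppose that the formula is unsatisfiable.* For an arbitrary sign vector $x$, let $\hat a$ be the number of coordinates of block $a$ that equal $x_0$. Let $\hat p$ collect these numbers for the forms $z_1,\dots,z_\ell,N$. Put

$$q(x)=q_0(x)+\sum_a\big(\hat a-a(\hat p)\big)^2 .\tag{11}$$

Since $x_0^2=1$, each difference $\hat a-a(\hat p)$ is $x_0$ times a linear form in $x$. So $q$ is a quadratic polynomial on the cube. It is nonnegative and integer-valued, and it vanishes on our ensemble.

If $q(x)=0$, all the forms are nonnegative at $\hat p$. Unsatisfiability then forces $\hat N\ge1$, and (9) gives $w\cdot x\ge2$. Every law with the same table of order two has $\mathbf Eq=0$. Hence $\overline R_2(w)=0$.

*Suppose that $z^*$ satisfies the formula.* The point $p^*=(z^*,0)$ is admissible. Under $P_{p^*}$, every $v_j$ equals $x_0$, so $X$ is $x_0$ times a vector independent of $x_0$. Thus $P_{p^*}$ is symmetric. We move the mass of $p_0$ to $p^*$ and compensate on $G$.

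Let $(\phi_\alpha)$ be the products of univariate orthonormal polynomials for $\mathrm{Unif}(G)$, of total degree at most $k$. There are at most $(\ell+2)^k$ of them, and each involves at most $k$ coordinates. In the variables $p/K$, their univariate factors converge to shifted Legendre polynomials as $K\to\infty$. So, for $K$ large in terms of $k$, they are bounded and Lipschitz on $[0,5]^{\ell+1}$, with constants depending only on $k$. Since $\|p_0-p^*\|\le1$, the function

$$\psi=\sum_\alpha\big(\phi_\alpha(p_0)-\phi_\alpha(p^*)\big)\,\phi_\alpha$$

is $O_k((\ell+2)^k/K)$ on $G$. Choose $K$, polynomial in $\ell$, so that $|\psi|\le\varepsilon$ on $G$ whatever $z^*$ is.

By orthonormality, $\mathbf E_{\mathrm{Unif}(G)}[\psi f]=f(p_0)-f(p^*)$ for every polynomial $f$ of degree at most $k$. Therefore

$$(1-\varepsilon)\,\delta_{p^*}+\big(\varepsilon+(1-\varepsilon)\psi\big)\,\mathrm{Unif}(G)$$

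is a probability distribution with the same moments up to degree $k$ as the original law of $p$. The corresponding mixture of the $P_p$ has the same table of order $k$, and has symmetric weight $1-\varepsilon$. Hence $V_k\ge(1-\varepsilon)/2$. ∎

*Proof of 2.* In the preceding ensemble, replace each coordinate $X_i$ by $M$ conditionally independent signs of mean $\varepsilon X_i$, each with weight $w_i$. The new ensemble is $(1-\varepsilon)$-noisy. Its table of order $k$ is determined by the old one, and the replacement preserves symmetric weight. So $V_k\ge(1-\varepsilon)/2$ still holds for a satisfiable formula.

Suppose that the formula is unsatisfiable. Let $F_i$ be the average of the $i$th group of signs, divided by $\varepsilon$. Let $\mu$ and $\Sigma$ still denote the moments of the old ensemble. For $M\ge\varepsilon^{-2}$, the second and fourth moments of an average of independent signs give

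$$\mathbf EF_i=\mu_i,\qquad\mathbf EF_iF_j=\Sigma_{ij}\ \ (i\ne j),\qquad\mathbf E(F_i^2-1)^2=O\Big(\frac1{\varepsilon^2M}\Big).$$

These are expectations of polynomials of degree at most four. They thus hold under every law with the same table of order four.

Fix such a law, and let $\tilde x_i=\operatorname{sgn}(F_i)\in\{-1,+1\}$. Since $|F_i-\tilde x_i|\le|F_i^2-1|$, the first and second moments of $\tilde x$ are within $O(1/(\varepsilon\sqrt M))$ of those of the old ensemble. With $q$ from (11), the vote errs only if $q(\tilde x)\ge1$ or $|w\cdot(F-\tilde x)|\ge2$. By Markov's inequality, its risk is

$$O\Big(\frac{\|q\|_1+\|w\|_1}{\varepsilon\sqrt M}\Big),$$

where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. Both norms are polynomial in the size of the formula, so a polynomial $M$ makes this risk at most $\varepsilon$. ∎

## 6 Conclusion

We have proved a converse to the C-bound for noisy binary voters. When the noise rate is at least a constant multiple of the largest edge, no rule and no function of the pairwise table can certify a risk smaller than a constant multiple of the best C-bound. When the noise dominates the edges, the constant tends to $1/2$, and a majority vote with a randomized threshold attains it (Theorem 3). Noise of the order of the edges is necessary for these conclusions (Proposition 9).

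We have also located the point at which higher moments matter. At a fixed noise level, third-order information gains only a constant factor, both for the best rule and for each given vote (Theorem 7). Fourth-order information can gain much more, but its best guarantee is NP-hard to approximate (Theorem 10).

These results concern population tables. They limit every bound that works by estimating such a table, but they give no new finite-sample estimates. We do not know the optimal powers of $\eta$ in Section 4.
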